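\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bL}{\mathbf{L}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{On the Minimal Perfect Critical Vertex Sets of Paths:\\
A Proof by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
A set of leaders controls the Laplacian dynamics of an undirected graph
exactly when it meets every minimal support of an eigenvector. Dai, Yu and
Xie call these supports minimal perfect critical vertex sets. They showed
that in the unweighted path on $n$ vertices such sets, apart from the whole
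vertex set, correspond to the odd prime divisors of $n$. This paper gives a
short proof of their theorem in which no eigenvalue, eigenvector or
determinant is computed. The path is doubled into a circle. There an
eigenvector is odd about each of its zeros, so the zeros are equally spaced.
Conversely, the vectors that are odd about equally spaced points form a
nonzero invariant subspace. The location of leaders on a path, and the same
authors' criterion for two pendant paths with a common root, follow in a few
lines.

\medskip
\noindent\textbf{Keywords.}
controllability, leader selection, Laplacian eigenvector, path, reflection

\section{Introduction}

In a multi-agent system with neighbor-based dynamics, a few agents, the
leaders, are driven from outside and have to steer the rest. Whether they can
do so depends on where they sit in the graph. Even for a path the answer
involves the prime factors of the number of vertices. The main theorem of
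Dai, Yu and Xie \cite[Theorem 3]{DYX} explains this by listing the minimal
vertex sets of a path that the leaders must meet. Our purpose is to give a
simpler proof of that theorem. The statement is theirs, and only the argument
is offered as a contribution.

\subsection{Literature Review}

The leader--follower problem goes back to Tanner \cite{Tanner}. Parlangeli
and Notarstefano \cite{PN} determined the sets of vertices that control a
path. Their method, also used in \cite{DYX}, is to cut the path at the zeros
of an eigenvector, find the spectra of two families of tridiagonal blocks in
trigonometric form, and decide when the blocks share an eigenvalue. In
\cite{DYX} two spectral propositions and five lemmas lead to the necessity of
the conditions, and sufficiency is obtained by gluing eigenvectors of the
blocks. Liu and Shan \cite{LS} recently treated single vertices for a family
of matrices that includes the signless Laplacian, again through the blocks
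and with Chebyshev polynomials. A more direct method is to diagonalize the
whole path and inspect the zeros of its trigonometric eigenvectors, as Maks
\cite[Theorem 15]{Maks} does for the adjacency matrix. All these arguments
solve the eigenvalue recurrence in closed form, which is the step we remove;
see Remark \ref{rem:compare}.

Our ingredients have precedents. Doubling a path into a cycle is a standard
way to compute its spectrum \cite{Spielman}. Oddness about a zero is the
discrete form of the classical reflection principle. Rahmani, Ji, Mesbahi and
Egerstedt \cite{RJME} showed that a symmetry fixing the leader destroys
controllability. Lemma \ref{lem:exist} applies their idea to reflections of
the doubled path, which need not be symmetries of the path itself. The
mirror pattern of the eigenvectors is visible in the explicit formula of
\cite[Theorem 4.4(iii)]{PN}, and related flip symmetries are used for grids
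in \cite{NP}. Here the pattern is derived first, and it suffices for both
directions of the theorem.

\subsection{Notations and Preliminary Results}

Let $G=(V,E)$ be a finite, simple, undirected and unweighted graph with
$V=\{v_1,\dots,v_n\}$. Its Laplacian $\bL=\bL(G)$ is the real symmetric
matrix given by
\[
(\bL\by)_i=\sum_{j:\,v_iv_j\in E}(y_i-y_j),\qquad \by\in\mathbb{R}^n .
\]
The \emph{support} of $\by$ is $\{v_i: y_i\ne0\}$. We write
$\overline S=V\setminus S$, and $\bL_{S\to T}$ for the submatrix with rows in
$S$ and columns in $T$. The path $P_n$ has the edges $v_iv_{i+1}$ for
$1\le i<n$.

Split $V$ into nonempty sets $F$ of followers and $\overline F$ of leaders.
The graph is \emph{controllable} under $\overline F$ if the system
$\dot\bx=\bL_{F\to F}\bx+\bL_{F\to\overline F}\mathbf{u}$ is controllable. By
the Hautus test \cite{Hautus}, this fails exactly when some eigenvector $\bx$
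of $\bL_{F\to F}$ satisfies $\bL_{\overline F\to F}\bx=\mathbf 0$. Extending
$\bx$ by zeros gives the following known criterion, which we use only for
Corollary \ref{cor:leaders}.

\begin{proposition}\label{prop:hautus}
$G$ is controllable under $\overline F$ if and only if no eigenvector of
$\bL$ vanishes on all of $\overline F$.
\end{proposition}

Section \ref{sec:def} recalls the definitions. Section \ref{sec:path} proves
the main theorem and locates the leaders of a path. Section \ref{sec:pendant}
treats pendant paths, and Section \ref{sec:end} concludes.

\section{Minimal Perfect Critical Vertex Set}\label{sec:def}

\begin{definition}[\cite{DYX}]
A \emph{perfect critical vertex set} (PCVS) is the support of an eigenvector
of $\bL$. It is a \emph{minimal perfect critical vertex set} (MPCVS) if it
contains no other PCVS.
\end{definition}

\begin{remark}\label{rem:meet}
The set $V$ is a PCVS, since it is the support of the all-ones vector. Every
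PCVS contains an MPCVS, so by Proposition \ref{prop:hautus} the leaders
control $G$ exactly when they meet every MPCVS.
\end{remark}

\section{Minimal Perfect Critical Vertex Set of Path}\label{sec:path}

In this section $G=P_n$ with $n\ge2$, and $S$ is a nonempty proper subset of
$V$. The $k\ge1$ vertices of $\overline S$ cut $S$ into consecutive
\emph{blocks} $S_0,\dots,S_k$, of sizes $m_0,\dots,m_k$. Empty blocks are
allowed.

\subsection{Reflection Properties}

Write each $\by\in\mathbb{R}^n$ around a circle with $2n$ positions, as
\[
y_1,\ y_2,\ \dots,\ y_n,\ y_n,\ \dots,\ y_2,\ y_1 .
\]
Thus indices are read modulo $2n$, and $y_{1-i}=y_i$. Since $y_0=y_1$ and
$y_{n+1}=y_n$, the ends of the path need no separate equation: at every
position of the circle,
\begin{equation}\label{eq:L}
(\bL\by)_i=2y_i-y_{i-1}-y_{i+1}.
\end{equation}
For a position $a$ put $s_t=y_{a+t}+y_{a-t}$, and call $\by$ \emph{odd about}
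$a$ if $s_t=0$ for all $t$. Adding \eqref{eq:L} at $a+t$ and at $a-t$ gives
\begin{equation}\label{eq:s}
(\bL\by)_{a+t}+(\bL\by)_{a-t}=2s_t-s_{t-1}-s_{t+1}.
\end{equation}

Now \emph{mark} the $2k$ positions that carry vertices of $\overline S$. The
arcs strictly between consecutive marks have, in cyclic order, the sizes
\[
2m_0,\ m_1,\ \dots,\ m_{k-1},\ 2m_k,\ m_{k-1},\ \dots,\ m_1 .
\]
Call $S$ \emph{balanced} if these $2k$ sizes are equal.

\begin{lemma}\label{lem:equal}
Every PCVS $S\ne V$ is balanced.
\end{lemma}

\begin{proof}
Let $\bL\by=\lambda\by$ with support $S$, so that the marks are the zeros of
$\by$. At a mark $a$ we have $s_0=2y_a=0$, and $s_1=(2-\lambda)y_a=0$ by
\eqref{eq:L}. By \eqref{eq:s}, $s_{t+1}=(2-\lambda)s_t-s_{t-1}$, so $\by$ is
odd about $a$. The nearest zeros on the two sides of $a$ are therefore
equally far from $a$. Hence any two consecutive arcs have the same size.
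\end{proof}

\begin{lemma}\label{lem:exist}
Every balanced set $S$ contains a PCVS.
\end{lemma}

\begin{proof}
Let $U$ be the space of all $\by\in\mathbb{R}^n$ that are odd about every
mark. By \eqref{eq:s}, $\bL U\subseteq U$. Let $\bw$ be $(-1)^j$ on $S_j$ and
$0$ on $\overline S$. On the circle, $\bw$ is $0$ at the marks and
alternately $+1$ and $-1$ on arcs of equal size, so $\bw\in U$ and
$U\ne\{\mathbf 0\}$. Being symmetric, $\bL$ has an eigenvector in $U$. This
vector vanishes at every mark (take $t=0$), so its support lies in $S$.
\end{proof}

\subsection{Characterization of the MPCVSs of Path Graphs}

For an odd divisor $d>1$ of $n$, put
\[
Z_d=\{v_i\in V:\ d\mid 2i-1\}
   =\{v_i\in V:\ i\equiv (d+1)/2 \pmod d\}.
\]

\begin{theorem}[Dai, Yu and Xie]\label{thm:main}
A nonempty proper subset $S$ of $V(P_n)$ is an MPCVS if and only if
\begin{itemize}
\item[(i)] $m_k=m_0$,
\item[(ii)] $m_j=2m_0$ for $0<j<k$, and
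\item[(iii)] $2m_0+1$ is an odd prime.
\end{itemize}
Equivalently, $\overline S=Z_p$ for an odd prime $p$ dividing $n$.
\end{theorem}

\begin{proof}
Every PCVS other than $V$ is balanced, and every balanced set contains such a
PCVS. These two families therefore have the same minimal members, and it
remains to find the minimal balanced sets.

Conditions (i) and (ii) say exactly that $S$ is balanced. In that case put
$d=2m_0+1$. Then $n=kd$, we have $d>1$ because $S\ne\emptyset$, and
$\overline S=Z_d$. Conversely, $V\setminus Z_d$ is balanced for every odd
divisor $d>1$ of $n$. For two such divisors, $Z_d\subseteq Z_e$ if and only
if $e\mid d$; for ``only if'', take $i=(d+1)/2$. So $V\setminus Z_d$ is a
minimal balanced set exactly when $d$ is prime, which is (iii).
\end{proof}

\begin{remark}
The statement in \cite{DYX} assumes that no two vertices of $\overline S$ are
adjacent. That assumption is not needed here. The alternative ``$M=0$'' in
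\cite{DYX} is the case $k=1$, where there is no inner block and (ii) is
vacuous.
\end{remark}

\begin{remark}\label{rem:compare}
The only outside fact used above is that a symmetric operator on a nonzero
Euclidean space has an eigenvector. The block spectra of \cite{PN,DYX}, the
matching of their eigenvalues and the gluing have all disappeared. Nor do we
have to check that the eigenvector of Lemma \ref{lem:exist} is nonzero
throughout $S$, since for a minimal balanced set this follows from Lemma
\ref{lem:equal}.

The shortest other route known to us starts from the classical vectors
$\bigl(\cos\frac{(2i-1)r\pi}{2n}\bigr)_{i=1}^n$, $0\le r<n$. One has to find
them and verify that they are eigenvectors, show that their eigenvalues are
distinct so that no other supports occur, and determine, by reducing $r/n$
and separating parities, when $(2i-1)r/n$ is an odd integer. The sets $Z_d$
are then compared as above. Lemmas \ref{lem:equal} and \ref{lem:exist}
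replace those three steps by two uses of the identity \eqref{eq:s}, and they
give (i) and (ii) directly as the equality of the arcs.
\end{remark}

\subsection{Leader Location and Examples}

The known description of the leaders of a path \cite{PN,DYX} follows at once.

\begin{corollary}\label{cor:leaders}
$P_n$ is controllable under the leaders $v_{i_1},\dots,v_{i_r}$ if and only
if
\[
\gcd(n,\,2i_1-1,\,\dots,\,2i_r-1)=1 .
\]
The set $V$ is an MPCVS, that is, every single vertex controls $P_n$, if and
only if $n$ is a power of $2$.
\end{corollary}

\begin{proof}
By Remark \ref{rem:meet} and Theorem \ref{thm:main}, control fails exactly
when all leaders lie in one set $Z_p$, with $p$ an odd prime dividing $n$.
This says that the displayed gcd, which is odd, exceeds $1$. The PCVS $V$ is
minimal exactly when there is no other MPCVS, that is, when $n$ has no odd
prime divisor.
\end{proof}

For $n=6$ the only balanced set is the complement of $Z_3=\{v_2,v_5\}$. The
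space $U$ is spanned by $\bw=(1,0,-1,-1,0,1)^T$, which is therefore an
eigenvector.

For $n=9$ there are two balanced sets, with complements $Z_9=\{v_5\}$ and
$Z_3=\{v_2,v_5,v_8\}$. Only the second is minimal, and any one of its six
vertices controls $P_9$.

For odd $n$ the numbers $2i-1$ run through all residues modulo $n$, so the
number of vertices that control $P_n$ alone is Euler's $\varphi(n)$. For
$n=105$ this is $48$. (The list of $56$ vertices printed in \cite{DYX} still
contains eight members of $Z_7$, such as $v_4$.)

\section{Minimal Perfect Critical Vertex Set of Graphs Based on Path}
\label{sec:pendant}

Let $H$ be obtained from a graph with a vertex $v_0$ by adding disjoint paths
$P_{n_1},\dots,P_{n_t}$, $t\ge2$, and joining one end of each to $v_0$.
Theorem \ref{thm:main} also gives \cite[Theorem 4]{DYX}, through the
reduction to a single path used there.

\begin{theorem}[Dai, Yu and Xie]
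For $i\ne j$, the set $W=V(P_{n_i})\cup V(P_{n_j})$ contains an MPCVS of $H$
if and only if $\gcd(2n_i+1,\,2n_j+1)>1$.
\end{theorem}

\begin{proof}
The set $W\cup\{v_0\}$ induces a path $Q$ on $n=n_i+n_j+1$ vertices, with
$v_0$ in position $n_i+1$. Suppose that $\by$ vanishes outside $W$. No vertex
of $W$ has a neighbor outside $Q$, so $\bL(H)\by$ vanishes outside $Q$ and
agrees on $Q$ with $\bL(Q)(\by|_Q)$. Thus $H$ and $Q$ have the same PCVSs
inside $W$, and hence the same MPCVSs inside $W$. By Theorem \ref{thm:main},
some MPCVS of $Q$ avoids $v_0$ exactly when an odd prime divides both $n$ and
$2n_i+1$. Since $2n=(2n_i+1)+(2n_j+1)$, this is the stated condition.
\end{proof}

\section{Conclusion}\label{sec:end}

The characterization of the minimal perfect critical vertex sets of a path
needs no knowledge of its spectrum. On the doubled path the zeros of an
eigenvector are equally spaced, and every balanced set contains the support
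of an eigenvector. Primes enter only at the last step, as the spacings
greater than $1$ that admit no proper refinement of the same kind.

\end{document}
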